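\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Revealed Beliefs in Optimal Sequential Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent learns about the utility difference between two options from a Brownian signal, pays a constant cost per unit of time, and stops optimally. We show that the joint distribution of her choices and decision times on a single menu determines both her cost and her entire prior, among all priors with finite variance and a positive continuous density at indifference. This is true when the same problem is repeated. It is also true when each observation has its own unobserved utility difference drawn from the prior, so that one cross-section identifies the distribution of preference intensities without variation in prices or covariates. We also show that exponentially and hyperbolically collapsing boundaries are not optimal for any prior.
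\end{abstract}

\section{Introduction}

When people choose between two options, both what they pick and how long they take vary from one occasion to the next. Fudenberg, Strack, and Strzalecki (2015, 2018; henceforth FSS) explain the joint distribution of the two, which they call a \emph{choice process}, as the outcome of optimal learning. Their agent watches a Brownian signal whose drift is the unknown utility difference, and stops when more evidence is no longer worth its cost. The result is a drift-diffusion model (DDM) whose boundary is derived from the agent's prior. A two-point prior gives a constant boundary, and a normal prior gives one that collapses to zero.

FSS motivate their analysis by asking which learning problem, if any, lies behind a given DDM. Their general answer is negative: if the cost may vary freely with time, then on a finite grid of dates every boundary is optimal under either of their priors. With a constant cost the model has content, but FSS solve it only for those two priors. This leaves open whether the prior must be assumed by the analyst or is revealed by behavior.

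We show that it is revealed. Our main result, Theorem \ref{thm:main}, says that a single choice process determines the cost and the whole prior. The prior need not be symmetric, unimodal, or smooth. We ask only that it have finite variance and a density that is positive and continuous at zero. If the cost and the experimental design are known, a much weaker condition suffices.

The theorem covers two kinds of data. In \emph{repeated} data the agent faces the same utility difference many times, and the prior is purely subjective. The choice process then identifies the true utility difference as well. In \emph{pooled} data each observation has its own utility difference, drawn from the prior and never seen by the analyst. An example is a population of consumers who each choose once between the same two products. Their choices give one number, a market share. Adding their decision times gives the entire distribution of utility differences, and with it the share of consumers who chose wrongly. For symmetric priors the decision times alone suffice, and the result extends to populations with finitely many unobserved cost types.

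Finally, we ask whether the parametric boundaries used in applications reveal any prior at all. With a constant cost, no exponentially or hyperbolically collapsing boundary is optimal for any prior, and neither is a linear or Weibull collapse to zero.

The closest earlier result is due to Fudenberg, Newey, Strack, and Strzalecki (2020). They show that repeated data identify a nonzero drift and a symmetric boundary. They take the boundary as a primitive, so they recover neither beliefs nor costs, and their formulas need the drift to be the same in all observations. Kruse and Strack (2019) recover a time-dependent cost from a boundary when the law of the underlying process is known. Here that law is the unknown.

Other papers use durations to learn about latent heterogeneity. Abbring (2012) identifies hitting-time models with heterogeneous thresholds using covariates. Echenique, Fallah, Huang, and Jordan (2026) estimate average preferences in a DDM with heterogeneous drifts and an exogenous boundary. Al\'os-Ferrer, Fehr, and Netzer (2021) and Benkert, Liu, and Netzer (2026) assume that decision time decreases with preference intensity. The latter show that the data then identify the latent distribution up to the unknown function linking intensity to time. In our model this link is random and is itself determined by the latent distribution, through the agent's optimization. That restriction yields point identification.

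The forward problem goes back to Arrow, Blackwell, and Girshick (1949) for two-point priors and to Chernoff (1961) and Bather (1962) for normal priors. Ekstr\"om and Vaicenavicius (2015, 2016) and Ekstr\"om, Karatzas, and Vaicenavicius (2022) study related stopping problems with general priors, and we use their description of the posterior.

\section{Choice Processes and Optimal Sampling}

\subsection{Observables}

There are two options, $l$ and $r$. A choice process is a probability measure $P$ on $\{l,r\}\times[0,\infty)$ that records which option is chosen and when. We write $S(t)$ for the probability that the decision takes longer than $t$.

\subsection{Statement of the model}

Let $\theta$ be the utility of $l$ minus the utility of $r$. An \emph{agent} is a pair $(c,\mu)$, where $c>0$ is a flow cost and $\mu$ is a prior on $\theta$. Throughout, $\mu$ has finite variance and gives positive probability to both $\theta>0$ and $\theta<0$. The agent observes
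\[
Z_t=\theta t+B_t,
\]
where $B$ is a standard Brownian motion.\footnote{Setting the noise to one fixes the unit of utility, since scaling $\theta$, $c$, and the noise together leaves behavior unchanged. FSS give the agent one signal per option, but under their priors only the difference matters. We take the difference signal as the primitive, as the DDM does.} Let $X_t$ be her posterior mean. When she stops she chooses according to its sign. Up to a constant her payoff is $\E[\frac12|X_\tau|-c\tau]$, so she solves
\begin{equation}\label{eq:problem}
\max_\tau\ \E\big[\,|X_\tau|-2c\tau\,\big].
\end{equation}
Like FSS, we select the smallest optimal stopping time $\tau$. An agent who stops at once reveals almost nothing, so we consider only agents with $\tau>0$. This includes every agent whose prior mean is zero.

For $t>0$, Bayes' rule gives $X_t=m(t,Z_t)$, where
\begin{equation}\label{eq:h}
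h(t,z)=\int e^{\theta z-\theta^2t/2}\,\mu(d\theta),\qquad m=h_z/h.
\end{equation}
The posterior variance is $m_z>0$. Let $\zeta(t)$ be the signal value at which the agent is indifferent, so that $m(t,\zeta(t))=0$, and let $v(t)=m_z(t,\zeta(t))$ be her posterior variance there. The optimal rule has boundaries $b^-(t)<\zeta(t)<b^+(t)$. The agent chooses $l$ when $Z$ reaches $b^+$ and $r$ when it reaches $b^-$ (Lemma \ref{lem:value}).

\subsection{Repeated and pooled data}

\begin{definition}
The \emph{repeated} choice process of the agent $(c,\mu)$ at $\delta\in\R$ is the law of her choice and stopping time when $\theta=\delta$. Her \emph{pooled} choice process is their law when $\theta$ is drawn from $\mu$.
\end{definition}

We restrict the prior only near zero.

\begin{definition}
The prior $\mu$ \emph{allows near-ties} if for some $K$ both $\mu[0,x]$ and $\mu[-x,0]$ are at least $x^K$ for all small $x>0$. It is \emph{regular} if in a neighborhood of zero it has a density that is positive and continuous at zero.
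\end{definition}

Regular priors allow near-ties, and so do priors with an atom at zero. So does the law of the difference of two independent draws from any distribution of utilities.\footnote{Split a bounded interval of positive probability into $O(1/x)$ cells of length $x$. By the Cauchy--Schwarz inequality, the draws fall in the same cell with probability at least a constant times $x$.}

\section{Identification}

\subsection{Slow Decisions}

We first describe behavior after a long deliberation. Let $\eps(t)=v(t)/(4c)$. All proofs are in the Appendix.

\begin{theorem}\label{thm:tail}
Suppose that $\mu$ allows near-ties. For both repeated and pooled data, the following hold as $t\to\infty$.
\begin{enumerate}
\item $\eps(t)\to0$ and $b^\pm(t)=\zeta(t)\pm(1+o(1))\,\eps(t)$.
\item Conditional on $\tau>t$, the choice and $(\tau-t)/\eps(t)^2$ converge in law to a fair coin and an independent exponential variable with rate $\pi^2/8$.
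\item If $\mu$ is regular, then $\eps(t)\sim1/(4ct)$ and $\log S(t)\sim-\frac23\pi^2c^2t^3$.
\end{enumerate}
\end{theorem}

For normal priors the rate $1/(4ct)$ is due to Bather (1962). The theorem shows that it is the same for all regular priors. It also gives a formula for the cost that involves neither the prior nor the true utility difference.

\subsection{Revealed Priors}

To first order, then, slow decisions look the same under every regular prior. Our main result is that the choice process nevertheless retains the whole prior.

\begin{theorem}\label{thm:main}
Let $(c_1,\mu_1)$ and $(c_2,\mu_2)$ be agents with regular priors.
\begin{enumerate}
\item If their pooled choice processes coincide, then $c_1=c_2$ and $\mu_1=\mu_2$.
\item If their repeated choice processes at $\delta_1$ and $\delta_2$ coincide, then $c_1=c_2$, $\mu_1=\mu_2$, and $\delta_1=\delta_2$.
\end{enumerate}
If it is given that $c_1=c_2$, and in part 2 that $\delta_1=\delta_2$, then it is enough that the priors allow near-ties.
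\end{theorem}

In particular, no other regular prior reproduces the choice process of the normal model of FSS, whatever its cost. Under a symmetric prior the pooled choice is a fair coin independent of $\tau$, which gives the following.

\begin{corollary}
Among agents with symmetric regular priors, the pooled distribution of decision times alone determines $c$ and $\mu$.
\end{corollary}

The intuition for the theorem is that late in the deliberation the prior acts through two functions. The variance $v(t)$ sets the width of the continuation region, and so the rate at which the agent stops. The slope $\zeta'(t)$ sets its inclination, and so which option she tends to choose. These two functions determine the prior up to a shift in the starting point of the signal, and such a shift is visible in the choices.

The difficulty is that two priors can agree near zero and differ elsewhere. The gap between their functions $v$ and $\zeta'$ is then exponentially small in $t$, far below the error in Theorem \ref{thm:tail}. With pooled data there is a second difficulty, because a change in the boundary might be offset by the change in the distribution of drifts. We therefore compare the two agents directly. Analyticity of $h$ implies that a nonzero gap cannot vanish too quickly, and that there are late dates around which it is nearly constant. At those dates we divide all differences between the agents by the size of the gap and pass to a limit. The limit problem is linear and can be solved explicitly, and in it the gap has a nonzero effect on the data.

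Some assumption about near-ties is needed. If $\mu$ puts equal weight on $d$ and $-d$, the optimal boundary is a constant $b$. It maximizes $(d/2-cb/d)\tanh(db)$, so
\[
d^2=2cb+c\sinh(2db)/d .
\]
The solution tends to zero both as $d\to0$ and as $d\to\infty$. Hence there are distinct values of $d$ with the same boundary, and they generate the same repeated choice process at every $\delta$.

\subsection{Heterogeneous Costs}

Pooled data may come from people who value their time differently. A \emph{population} is a finite collection of agents with distinct costs and symmetric regular priors, together with their positive population shares. Priors may differ across types. The analyst sees only the share-weighted average of the pooled choice processes.

\begin{theorem}\label{thm:mix}
The distribution of decision times in a population determines the number of types, and the share, cost, and prior of each.
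\end{theorem}

The reason is that, by Theorem \ref{thm:tail}, the types with higher costs account for a fraction of slow decisions that is exponentially small in $t^3$. This is too small to hide a difference between two priors for the lowest-cost type. That type can therefore be identified and removed, and the argument repeated.

\subsection{Parametric Boundaries}

Applications usually specify a symmetric boundary $\pm b(t)$ directly. Recall that $b$ is \emph{completely monotone} if $b(t)=\int e^{-\lambda t}\rho(d\lambda)$ for a positive measure $\rho$ on $[0,\infty)$.

\begin{theorem}\label{thm:no}
Let $b:(0,\infty)\to[0,\infty)$ be continuous. Suppose that $b$ is completely monotone and not constant, or that it tends to zero faster than every exponential. Then no agent $(c,\mu)$ has optimal boundaries $b^\pm=\pm b$.
\end{theorem}

Here the prior need not be symmetric or allow near-ties. The first case covers exponential boundaries, such as those of Milosavljevic et al.\ (2010), and hyperbolic ones, such as the approximation proposed by FSS, with or without a positive floor. The second covers linear collapse to zero. Together they cover $b_0\exp(-(t/t_0)^k)$ for every $k>0$. The theorem concerns exact optimality, and these families may still be good approximations.

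\section{Conclusion}

With a constant cost of time, the optimal sampling model does not need a parametric prior. A single choice process identifies the prior and the cost, whether it comes from one person facing one problem or from a population whose utility differences are never observed.

Our results concern identification, and we provide no estimator or rate of convergence. The proofs use very slow decisions, which are rare, so features of the prior far from indifference may be hard to estimate by this route. We also assume that decision times are measured without error. Whether pooled data identify priors that rule out near-ties, and whether the cost is identified without regularity, remain open.

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix: Proofs}}

\section{General Results}

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the agents but not on the date. Let $\mathcal L=\partial_t+\frac12\partial_{zz}$, and call $\phi$ \emph{caloric} if $\mathcal L\phi=0$. The function $h$ in \eqref{eq:h} is caloric and holomorphic for $\re t>0$, and
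\begin{equation}\label{eq:growth}
|h(t,z)|\le\exp\big(|z|^2/(2\re t)\big).
\end{equation}
We use two standard facts from filtering (see Ekstr\"om, Karatzas, and Vaicenavicius, 2022, Section 2). Under the prior, the law of $Z$ up to time $t$ has density $h(t,Z_t)$ with respect to Wiener measure. Also, $Z$ solves $dZ=m(t,Z)\,dt+d\tilde B$ for a Brownian motion $\tilde B$, and from any starting point with $t>0$ this equation has a unique strong solution.

\subsection{Beliefs}

Let $H(t)=h(t,\zeta(t))=\min_zh(t,z)$, and let $\mu_t$ be the posterior at $(t,\zeta(t))$. It has mean zero and variance $v(t)$. Differentiation gives
\begin{equation}\label{eq:derivs}
H'=-\tfrac12vH,\qquad \zeta'=\frac1{2v}\int\theta^3\,d\mu_t .
\end{equation}
Let $v(t,x)$ be the posterior variance at time $t$ when the posterior mean is $x$, so $v(t)=v(t,0)$.

\begin{lemma}\label{lem:beliefs}
Suppose that $\mu$ allows near-ties.
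\begin{enumerate}
\item $v(t,x)$ is nonincreasing in $t$, and $v(t)=O(t^{-1}\log t)$.
\item For large $t$ the functions
\[
\Phi_t(s,y)=\frac{h(t+s,\zeta(t)+y)/H(t)-1}{v(t)}
\]
are uniformly bounded on the complex bidisc $|s|,|y|\le1$.
\item $\zeta$, $\log v$, and $\log H$ extend holomorphically to a half-strip $\Sigma=\{\re t>T,\ |\im t|<\varrho\}$, on which $\zeta'$ and $(\log v)'$ are bounded.
\item If $\mu$ is regular, then $\zeta'(t)\to0$ and $tv(t)\to1$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The monotonicity is due to Ekstr\"om and Vaicenavicius (2016). To verify it, note that $\log h$ is jointly convex. Hence $\min_z[\log h(t,z)-xz]$ is convex in $t$, and its derivative is $-(v(t,x)+x^2)/2$. Next, restricting the integral in \eqref{eq:h} to $[0,t^{-1/2}]$ when $z\ge0$ and to $[-t^{-1/2},0]$ when $z\le0$ gives $H(t)\ge e^{-1/2}t^{-K/2}$ for large $t$. So $(t-1)v(t)\le\int_1^tv=2\log(H(1)/H(t))=O(\log t)$.

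(2) Choose $0<a<A$ such that $\mu$ charges both $[a,A]$ and $[-A,-a]$. For large $t$ we have $h_z(t,At)\ge a\,\mu[a,A]\,e^{aAt/2}-\int|\theta|\,d\mu>0$, and likewise $h_z(t,-At)<0$. Thus $|\zeta(t)|\le At$, and therefore $H(t)v(t)\ge a^2\mu[a,A]\,e^{-3A^2t/2}$. When $|\theta|>4A$,
\[
\theta\zeta(t)-\theta^2t/2\le-\theta^2t/4\le-\theta^2t/16-3A^2t .
\]
It follows that
\begin{equation}\label{eq:tails}
\int_{|\theta|>4A}\theta^2e^{\theta^2}d\mu_t=o(v(t)),
\end{equation}
and so $\int\theta^2e^{\theta^2}d\mu_t\le Cv(t)$. Now $v(t)\Phi_t=\int(e^{\theta y-\theta^2s/2}-1-\theta y)\,d\mu_t$, and on the bidisc the integrand is at most $C\theta^2e^{\theta^2}$ in modulus.

(3) We have $\partial_y\Phi_t(0,0)=0$ and $\partial_{yy}\Phi_t(0,0)=1$. By Cauchy's estimates, each derivative of $\Phi_t$ is bounded on $|s|,|y|\le\frac12$ uniformly in $t$. The implicit function theorem therefore solves $\partial_y\Phi_t=0$ for $y=\zeta(t+s)-\zeta(t)$, with $|y|\le\frac14$, on a complex disc whose radius does not depend on $t$. On a smaller such disc, both $H(t+s)/H(t)=1+v(t)\Phi_t$ and $v(t+s)/v(t)=\partial_{yy}\Phi_t/(1+v(t)\Phi_t)$ are within $\frac12$ of $1$. These extensions agree on overlaps. Cauchy's estimates on a still smaller disc bound the derivatives.

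(4) For a regular prior, $A$ in part 2 can be arbitrarily small. By \eqref{eq:derivs} and \eqref{eq:tails}, $\limsup|\zeta'|\le2A$, so $\zeta'\to0$. By dominated convergence, $\sqrt t\,h(t,x\sqrt t)$ tends to a positive multiple of $e^{x^2/2}$. These functions are convex in $x$, so their minima $\sqrt t\,H(t)$ have a positive limit. Thus $\int_t^{\lambda t}v\to\log\lambda$ for every $\lambda>1$. Since $v$ is monotone, $tv(t)\to1$.
\end{proof}

\subsection{The Value Function}

For $t>0$ let $V(t,z)$ be the value of \eqref{eq:problem} given $Z_t=z$, ignoring sunk costs. It is continuous. Indeed, the payoffs of rules that stop within $N$ units of time are equicontinuous in $(t,z)$. Truncating at $N$ a rule with nonnegative payoff loses at most $(\E\theta^2\,\E|\theta|/(2cN))^{1/2}$, where the moments are posterior moments and are locally bounded.

Let $\mathcal C=\{V>|m|\}$. By the general theory of optimal stopping (Peskir and Shiryaev, 2006, Section 2), the smallest optimal stopping time is the exit time from $\mathcal C$. Moreover, $V(t,Z_t)-2ct$ is a supermartingale, and a martingale until that time.

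\begin{lemma}\label{lem:value}
For any agent:
\begin{enumerate}
\item $\mathcal C=\{(t,z):b^-(t)<z<b^+(t)\}$, where $-\infty\le b^-<\zeta<b^+\le\infty$.
\item $Z_\tau$ equals $b^+(\tau)$ or $b^-(\tau)$.
\item For repeated and pooled data, and all $t,\eta>0$, the event $\{\tau>t,\ |Z_t-\zeta(t)|<\eta\}$ has positive probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $X$ is a martingale, $V-m=\sup_\tau\E[2\max\{-X_\tau,0\}-2c(\tau-t)]$. Solutions of $dZ=m\,dt+d\tilde B$ with the same $\tilde B$ are ordered by their starting points, so $V-m$ is nonincreasing in $z$. Likewise $V+m$ is nondecreasing. Hence each section of $\mathcal C$ is an interval. At a belief with mean zero, sampling for a short time $\eta$ and following the sign of the signal increment earns at least $\kappa\sqrt\eta-2c\eta>0$. So the interval contains $\zeta(t)$. The same argument shows that $\tau>0$ when the prior mean is zero.

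(2) Suppose that some path stops at $t_0$ with $Z_{t_0}>b^+(t_0)$. By continuity of the path and part 1, $\mathcal C$ contains a rectangle $[t_0-\eta_0,t_0)\times[z_1,z_2]$ with $z_1>b^+(t_0)$, so that $V=m$ on its terminal side. Start $Z$ at $(t_0-\eta,(z_1+z_2)/2)$ and run it until it leaves the rectangle. It leaves before $t_0$ with probability $o(\eta)$. The martingale property gives $V-m\le o(\eta)-2c\eta<0$ at the starting point, which is impossible. The lower boundary is treated in the same way.

(3) Since $\tau>0$, the agent is still sampling at some date before $t$ with positive probability. The set $\mathcal C$ is open, so by part 1 any of its points at that date can be joined to $(t,\zeta(t))$ by a continuous path inside $\mathcal C$. The signal stays close to that path with positive probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}

Fix a large date $t$ and a length $\eps$, with $\eps/\eps(t)\to1$ as $t\to\infty$. We use coordinates $(s,y)$ for the point $(t+\eps^2s,\ \zeta(t)+\eps y)$, and in these coordinates we set
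\begin{equation}\label{eq:rescale}
g=\frac{h}{H(t)},\qquad f=\frac{h_z}{4c\eps^2H(t)},\qquad w=\frac{hV}{4c\eps^2H(t)}.
\end{equation}
Let $\xi(s)$ and $\hat b^\pm(s)$ be the curves $\zeta$ and $b^\pm$ in the new coordinates. The functions $f$ and $g$ are caloric, and $f=g_y/(4c\eps^3)$. By Lemma \ref{lem:beliefs}, $\eps\to0$ and
\begin{equation}\label{eq:zeroth}
g\to1,\qquad f\to y,\qquad \xi\to0
\end{equation}
locally uniformly in complex $(s,y)$, and hence with all derivatives.

Changing to Wiener measure gives $w(s,y)=\sup_\sigma J(\sigma)$, where
\[
J(\sigma)=\E\Big[\,|f(\sigma,Y_\sigma)|-\frac12\int_s^\sigma g(s',Y_{s'})\,ds'\Big].
\]
Here $Y$ is a standard Brownian motion started at $y$ at time $s$, and $\sigma$ ranges over bounded stopping times. The process $w(\cdot,Y)-\frac12\int g$ is a supermartingale, and a martingale until $Y$ leaves the continuation region.

Let $\Psi_a(x)=(x^2+a^2)/(2a)$ for $|x|\le a$, and $\Psi_a(x)=|x|$ otherwise.

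\begin{lemma}\label{lem:limit}
As $t\to\infty$, $w\to\Psi_1(y)$ and $\hat b^\pm\to\pm1$ locally uniformly.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $a=(1+\eta)v(t)\eps(t)$. By \eqref{eq:zeroth}, $m(t,\zeta(t)+\eps y)/(v(t)\eps)\to y$ together with its $y$-derivative. By Lemma \ref{lem:beliefs}(1), therefore, $v(t',x)\le v(t,x)\le(1+o(1))v(t)$ for $|x|\le a$ and all $t'\ge t$. The martingale $X$ has volatility $v(t',X)$. So after $t$ the drift of $\Psi_a(X)$ is at most $(1+o(1))v(t)^2/(2a)$, which is below $2c$ for large $t$. Since $\Psi_a(x)\ge|x|$, this gives $V(t,z)\le\Psi_a(m(t,z))$. Applying this bound at the dates $t+\eps^2s$ and letting $\eta\to0$ yields $\limsup w\le\Psi_1$ and $\limsup|\hat b^\pm|\le1$.

For the converse, let $\sigma$ be the exit time of $Y$ from $(-1,1)$, truncated at $s+N$. As $t\to\infty$ and then $N\to\infty$, $J(\sigma)$ tends to $1-\frac12(1-y^2)=\Psi_1(y)$ for $|y|\le1$. This exceeds $|y|$ when $|y|<1$, so such points eventually lie in the continuation region. All of these bounds are locally uniform in $(s,y)$.
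\end{proof}

This proves part 1 of the theorem. In the data, the rescaled signal has unit volatility and drift $\eps\delta$ or $g_y/g$, which tends to zero locally uniformly. Lemma \ref{lem:limit} thus implies:
\begin{quote}
$(*)$ If $t\to\infty$ and the rescaled starting point tends to $y\in[-1,1]$, then on bounded horizons the stopped path, the stopping time, and the choice converge in law to those of a Brownian motion started at $y$ and stopped at $\pm1$.
\end{quote}

We next show that the surviving paths do not concentrate near the boundaries. Let $T_0=1$ and $T_{j+1}=T_j+\eps(T_j)^2$, so $T_j\to\infty$. Let $M_j>0$ be the probability that $\tau>T_j$ and that the rescaled signal at $T_j$ lies in $[-\frac12,\frac12]$. By $(*)$ there is $\kappa_0>0$ with $M_{j+1}\ge\kappa_0M_j$ for large $j$. By $(*)$ again, there is $\eta>0$ such that for large $j$ a path at $|y|\ge1-\eta$ survives to $T_{j+1}$ with probability at most $\kappa_0/2$. A path at $|y|\le1-\eta$ survives and ends in $[-\frac12,\frac12]$ with probability at least $1/C$. Hence $S(T_{j+1})\le\frac12\kappa_0S(T_j)+CM_{j+1}$, and
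\[
S(T_{j+1})/M_{j+1}\le\tfrac12\,S(T_j)/M_j+C .
\]
So $M_j/S(T_j)$ is bounded away from zero.

Let $\Pi_t$ be the law of $(Z_t-\zeta(t))/\eps(t)$ given $\tau>t$. Fix $N$, and for $t\in[T_j,T_{j+1})$ apply $(*)$ from the date $T_{j-N}$. Every limit point of $\Pi_t$ is the law of a Brownian motion conditioned to survive in $(-1,1)$ for a time between $N$ and $N+1$. Its initial law gives $[-\frac12,\frac12]$ a mass that is bounded below independently of $N$. By the eigenfunction expansion on $(-1,1)$, the conditioned law is within $Ce^{-3\pi^2N/8}$ in total variation of $\frac\pi4\cos(\pi y/2)\,dy$. Since $N$ is arbitrary, $\Pi_t$ converges to this distribution. From it, the exit time is exponential with rate $\pi^2/8$, and by symmetry the exit side is fair and independent. With $(*)$ this proves part 2.

Finally, $\log(S(T_{j+1})/S(T_j))\to-\pi^2/8$ and $\int_{T_j}^{T_{j+1}}\eps^{-2}\to1$. Thus $\log S(t)\sim-\frac{\pi^2}8\int_1^t\eps^{-2}$, and part 3 follows from Lemma \ref{lem:beliefs}(4). \qed

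\section{Identification}

\subsection{Analytic Tools}

Besides Hadamard's three-circles theorem, we use two classical facts.

\begin{enumerate}
\item[(F1)] Let $G$ be holomorphic, possibly vector-valued, with $|G|\le M$ on a disc of radius $\varrho$ centered at $x\in\R$. If $|G|\le\eta\le M$ on the real diameter, then $|G(x+iy)|\le\eta\,(M/\eta)^{2|y|/\varrho}$. This is the two-constants theorem on a half-disc, whose arc has harmonic measure $\frac4\pi\arctan(|y|/\varrho)$ at $x+iy$.
\item[(F2)] A bounded holomorphic function on a right half-plane that decays faster than every exponential along the real axis is identically zero (Titchmarsh, 1939, Chapter V).
\end{enumerate}

We also use the construction of Tychonoff (1935); see John (1982, Chapter 7). Let $\chi(s)=\exp(-s^{-2}-(1-s)^{-2})$ on $(0,1)$, and $\chi=0$ elsewhere. Then $|\chi^{(j)}|\le C^{j+1}(j!)^{3/2}$, so
\begin{equation}\label{eq:tych}
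\phi^\pm(s,y)=\sum_{j\ge0}\frac{(\pm2)^j\chi^{(j)}(s)\,y^{2j}}{(2j)!}
\end{equation}
converge locally uniformly with all derivatives. Both functions are even in $y$ and vanish unless $0<s<1$. The function $\phi^-$ is caloric, and $\phi^+_s=\frac12\phi^+_{yy}$.

The next lemma is a Cauchy--Kovalevskaya estimate. It controls a caloric function by its value and slope along a curve.

\begin{lemma}\label{lem:ck}
For $i=1,2$ let $p_i(s)$ and $k_i(s,y)$ be holomorphic for $|s-s_0|<\varrho$ and $y\in\mathbb C$, with $|p_i|\le M$ and
\[
\partial_sk_i-p_i\,\partial_yk_i+\tfrac12\partial_{yy}k_i=0 .
\]
Write $\|k\|=\sup_s(|k(s,0)|+|k_y(s,0)|)$. There is $C=C(M,\varrho,R)$ such that for $|y|\le R$,
\[
|k_i(s_0,y)|\le C\|k_i\|,\qquad |(k_2-k_1)(s_0,y)|\le C\big(\|k_2-k_1\|+\|k_1\|\sup|p_2-p_1|\big).
\]
\end{lemma}

\begin{proof}
The coefficients $d_j=\partial_y^jk(\cdot,0)$ satisfy $d_{j+2}=2p\,d_{j+1}-2d_j'$. So $d_j$ is a sum of at most $2^j$ terms. Each is obtained from $d_0$ or $d_1$ by at most $j$ multiplications by $2p$ and at most $j/2$ applications of $-2\partial_s$. Apply Cauchy's estimate at each differentiation, shrinking the disc by $\varrho/j$. This gives $|d_j(s_0)|\le C^jj^{j/2}\|k\|$, which is summable against $R^j/j!$. For the difference, replace the factors $p_1$ by $p_2$ one at a time, and then replace $d_0$ and $d_1$. This adds at most a factor $j+1$.
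\end{proof}

\subsection{Comparing Two Agents}

Theorems \ref{thm:main} and \ref{thm:mix} follow from the next result. Subscripts $1$ and $2$ refer to two agents whose choice processes $P_1$ and $P_2$ are both repeated or both pooled. In the pooled case we set $\delta_1=\delta_2=0$.

\begin{proposition}\label{prop:core}
Suppose that both priors are regular, or that both allow near-ties and $(c_1,\delta_1)=(c_2,\delta_2)$. Suppose that for some $K>0$ and all large $t$,
\begin{equation}\label{eq:close}
|P_1-KP_2|\big(\{l,r\}\times(t,\infty)\big)\le e^{-t^2}S_1(t).
\end{equation}
Then $(c_1,\delta_1)=(c_2,\delta_2)$, and $\mu_2$ is proportional to $e^{a\theta}\mu_1$ for some $a\in\R$.
\end{proposition}

The proof takes up this subsection. By \eqref{eq:close}, the two choice processes conditioned on $\tau>t$ are within $O(e^{-t^2})$ of each other in total variation. Theorem \ref{thm:tail}(2) then gives $\eps_1(t)/\eps_2(t)\to1$. For regular priors, Theorem \ref{thm:tail}(3) gives $c_1=c_2$. So in both cases the agents have a common cost $c$, and $v_1/v_2\to1$. Define the \emph{gap} between them by
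\[
G(t)=\Big(\log\frac{v_2(t)}{v_1(t)},\ \ \eps_1(t)\big(\zeta_2'(t)-\zeta_1'(t)\big),\ \ \eps_1(t)(\delta_2-\delta_1)\Big).
\]
It tends to zero along the real axis. By Lemma \ref{lem:beliefs}, it is holomorphic and bounded on a half-strip $\Sigma$.

\subsubsection{A gap that vanishes quickly}

\begin{lemma}\label{lem:fast}
If $|G(t)|\le\exp(-t^{4/3})$ for all large real $t$, then the conclusion of Proposition \ref{prop:core} holds.
\end{lemma}

\begin{proof}
Call a function \emph{negligible} if it is $O(\exp(-\kappa|t|^{4/3}))$ for some $\kappa>0$. By (F1), $G$ is negligible on a thinner half-strip $\Sigma'$. Since $(\log v_1)'$ is bounded, $e^{-C|t|}\le|\eps_1|\le C$ there. Hence $\delta_1=\delta_2$, and both $\zeta_2'-\zeta_1'$ and $v_2-v_1=-2(\log(H_2/H_1))'$ are negligible. Integrating, we find $a\in\R$ and $\Lambda>0$ such that $\zeta_2-\zeta_1+a$ and $H_2-\Lambda H_1$ are negligible on $\Sigma'$.

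Let $D(t,z)=h_2(t,z-a)-\Lambda h_1(t,z)$. By Lemma \ref{lem:beliefs}(2), the derivatives of $h_2$ are bounded near the curve $\zeta_2$. So $D$ and $D_z$ are negligible at $(t,\zeta_1(t))$ for $t\in\Sigma'$. Apply Lemma \ref{lem:ck} to $k(s,y)=D(s,\zeta_1(s)+y)$, with $p=\zeta_1'$. For real $t$, it shows that $D(t,\cdot)$ is negligible on the complex disc of radius $1$ around $\zeta_1(t)$.

Recall that $|\zeta_1(t)|\le At$. By \eqref{eq:growth}, $|D(t,\cdot)|\le e^{Ct}$ on the concentric disc of radius $4At$. The three-circles theorem, with radii $1$, $2At$, and $4At$, gives for each fixed $z$
\[
\log|D(t,z)|\le Ct-\kappa\,t^{4/3}/\log t\qquad\text{for large }t .
\]
By \eqref{eq:growth} and (F2), $D=0$. Uniqueness of Laplace transforms in $z$ gives $e^{-a\theta}\mu_2=\Lambda\mu_1$.
\end{proof}

From now on we assume that $|G(T)|>\exp(-T^{4/3})$ for arbitrarily large $T$, and derive a contradiction.

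\subsubsection{Choice of dates}

For each large such $T$, maximize $|G(t)|\exp(-4T^{1/3}|t-T|)$ over $t\in[T/2,2T]$. Since $|G|\le1$ there, the maximizer is within $T/4$ of $T$. This gives dates $t_n\to\infty$ and numbers $\gamma=\gamma_n=|G(t_n)|\to0$ such that
\begin{equation}\label{eq:gamma}
\log(1/\gamma)\le2t_n^{4/3},
\end{equation}
and such that $|G(t)|\le C\gamma$ for real $t$ with $|t-t_n|\le2t_n^{-1/3}$. By (F1) with $\varrho=t_n^{-1/3}$, together with \eqref{eq:gamma},
\begin{equation}\label{eq:rect}
|G(t)|\le C\gamma\qquad\text{if }|\re t-t_n|\le t_n^{-1/3}\text{ and }|\im t|\le t_n^{-5/3}.
\end{equation}

Let $\eps=\eps_1(t_n)$. By Lemma \ref{lem:beliefs}(1), $\eps^2=O(t_n^{-2}\log^2t_n)=o(t_n^{-5/3})$. Cauchy's estimate and \eqref{eq:rect} now show that, along a subsequence,
\begin{equation}\label{eq:unit}
G(t_n+\eps^2s)/\gamma\to(\alpha,\beta,\beta')
\end{equation}
locally uniformly in $s\in\mathbb C$, where the limit is a constant real vector of length one. We will show that it is zero.

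\subsubsection{The effect on payoffs}

Rescale both agents at the date $t_n$ as in \eqref{eq:rescale}. We use each agent's own $\zeta_i(t_n)$ and $H_i(t_n)$, and the common length $\eps$. Let $s^*=L\log(1/\gamma)$, where $L$ is a constant to be chosen below. Then $s^*\to\infty$, $\gamma s^*\to0$, and $\eps^2s^*=o(t_n^{-1/3})$.

\begin{lemma}\label{lem:payoffs}
Fix $R$. For large $n$, whenever $|\re s|\le s^*$, $|\im s|\le R$, and $|y-\xi_1(s)|\le R$,
\begin{equation}\label{eq:fg}
|\xi_2-\xi_1|\le C\gamma|s|,\qquad |f_2-f_1|+\eps^{-3}|g_2-g_1|\le C\gamma(1+|s|)^2 .
\end{equation}
Moreover, $(f_2-f_1)/\gamma\to\dot f(s,y):=\alpha y+\beta(y^2-s)$ locally uniformly.
\end{lemma}

\begin{proof}
Let $\hat v_i(s)=v_i(t_n+\eps^2s)/(4c\eps)$, and note that $\xi_i'(s)=\eps\zeta_i'(t_n+\eps^2s)$. For $s$ within distance one of the stated range, \eqref{eq:rect} applies. So $\hat v_i$ and $\xi_i'$ are bounded, and $|\hat v_2-\hat v_1|+|\xi_2'-\xi_1'|\le C\gamma$. As $\xi_i(0)=0$, the first bound follows. By \eqref{eq:derivs},
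\[
E_i(s):=g_i(s,\xi_i(s))=\exp\Big(-2c\eps^3\int_0^s\hat v_i\Big).
\]
The functions $k_i(s,y)=\big(g_i(s,\xi_i(s)+y)-1\big)/(4c\eps^3)$ satisfy the equation of Lemma \ref{lem:ck} with $p_i=\xi_i'$. They have $k_i(s,0)=(E_i(s)-1)/(4c\eps^3)$ and $\partial_yk_i(s,0)=0$. On the unit disc around $s$ we thus have $\|k_i\|\le C(1+|s|)$ and $\|k_2-k_1\|\le C\gamma(1+|s|)$. By Lemma \ref{lem:ck} and Cauchy's estimates, the same bounds hold for $k_i$, for $k_2-k_1$, and for their first two $y$-derivatives, when $y$ is bounded. Since
\[
g_i(s,y)=1+4c\eps^3k_i(s,y-\xi_i(s)),\qquad f_i(s,y)=\partial_yk_i(s,y-\xi_i(s)),
\]
we obtain \eqref{eq:fg}.

In particular, the functions $(f_2-f_1)/\gamma$ are locally bounded, and every limit point $\dot f$ is entire and caloric. Along $y=\xi_i(s)$ we have $f_i=0$ and $\partial_yf_i=E_i\hat v_i$. By \eqref{eq:unit}, $(\xi_2-\xi_1)/\gamma\to\beta s$ and $(E_2\hat v_2-E_1\hat v_1)/\gamma\to\alpha$. With \eqref{eq:zeroth} this gives $\dot f(s,0)=-\beta s$ and $\dot f_y(s,0)=\alpha$. The polynomial $\alpha y+\beta(y^2-s)$ is caloric and has the same value and slope at $y=0$, so it equals $\dot f$ by Lemma \ref{lem:ck}.
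\end{proof}

\subsubsection{The effect on the boundaries}

\begin{lemma}\label{lem:boundaries}
Locally uniformly in real $s$,
\[
\big(\hat b_2^\pm(s)-\hat b_1^\pm(s)\big)/\gamma\to\pm\alpha+\beta\big(s+\tfrac13\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: values.} Start $Y$ at $(s,y)$, with $s$ bounded and $|y|\le2$, and let $\tau_i$ be its exit time from agent $i$'s continuation region. Because $\eps_i(\cdot)$ is nonincreasing, all later sections of that region have length at most $3$ for large $n$. So $\mathbb P(\tau_i>s+j)\le e^{-\kappa j}$ for integers $j$, with an absolute constant $\kappa$. Choose $L$ so that $\mathbb P(\tau_i>s^*)=O(\gamma^2)$, and let $\sigma_i=\min\{\tau_i,s^*\}$.

By Lemma \ref{lem:limit} and the monotonicity of $\eps_i(\cdot)$ and $H_i$, we have $0\le w_i-|f_i|\le C$ at all later times. Hence $w_i=J_i(\sigma_i)+O(\gamma^2)$. Each agent could use the other's rule, so
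\[
(J_2-J_1)(\sigma_1)-O(\gamma^2)\le w_2-w_1\le(J_2-J_1)(\sigma_2)+O(\gamma^2).
\]
Divide by $\gamma$ and let $n\to\infty$ along any convergent sequence of starting points. By Lemma \ref{lem:limit}, both $\sigma_i$ converge almost surely to the exit time $\sigma$ from $(-1,1)$. By \eqref{eq:fg} and the exponential tails, the terminal terms are uniformly integrable and the cost terms vanish. Therefore, locally uniformly,
\[
(w_2-w_1)/\gamma\to\dot w(s,y):=\E\big[\sign(Y_\sigma)\,\dot f(\sigma,Y_\sigma)\big].
\]
For $|y|\le1$ we have $\dot w=\alpha+\beta(\frac13y^3-sy+\frac23y)$, because this polynomial is caloric and equals $\pm\dot f$ at $y=\pm1$.

Let $u_i=w_i-f_i\ge0$, so that $u_i(s,y)>0$ exactly when $y<\hat b_i^+(s)$. For $\frac12\le y\le\frac32$, subtracting $\dot f$ gives
\begin{equation}\label{eq:u}
u_i\to\tfrac12\big((1-y)^+\big)^2,\qquad \frac{u_2-u_1}\gamma\to(1-y)^+\Big[\alpha+\beta\Big(s+\frac{y(2-y)}3\Big)\Big].
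\end{equation}

\emph{Step 2: slopes.} By Lemma \ref{lem:beliefs}(2) and the monotonicity of $v_i$ and $H_i$, the functions $f_i$ and $g_i$ and their second $y$-derivatives are bounded within distance $4$ of $\xi_i$. The bound is uniform in $n$ and over all later times. Take the optimal stopping time and choice from $(s,y)$, as functions of the increments of $Y$, and use them from a nearby point $(s,y')$. The resulting payoff is at most $w_i(s,y')$, with equality at $y'=y$, and its second derivative in $y'$ is bounded. So $w_i(s,y)+Cy^2$ is convex on $[-2,2]$.

When convex functions converge to a continuously differentiable limit, their one-sided derivatives converge uniformly on interior compact sets. By Lemma \ref{lem:limit} and \eqref{eq:u}, it follows that for any $\lambda\in\R$,
\begin{equation}\label{eq:D}
D_n(s,y):=\frac{u_2(s,y+\gamma\lambda)-u_1(s,y)}\gamma\to(1-y)^+\Big[\alpha+\beta\Big(s+\frac{y(2-y)}3\Big)-\lambda\Big],
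\end{equation}
uniformly for bounded $s$ and $\frac12\le y\le\frac32$.

\emph{Step 3: boundaries.} We use a probabilistic form of a comparison that is standard for obstacle problems (compare Caffarelli, 1998). Let $s_n\to s_0$ and $\lambda<\alpha+\beta(s_0+\frac13)$. Choose $\eta\in(0,\frac18]$ so that the bracket in \eqref{eq:D} is positive for $|s-s_0|\le2\eta$ and $1-\eta\le y\le1$.

Start $Y$ at $(s_n,y)$ with $1-\eta<y<\hat b_1^+(s_n)$. Let $\sigma$ be the earliest of $\tau_1$, the time $s_n+\eta$, and the hitting time of $1-\eta$. Let $p$ be the probability that $Y_\sigma=1-\eta$, and let $q$ be the probability that $Y_\sigma>1-\eta$ and $\sigma<\tau_1$. On the remaining event $u_1(\sigma,Y_\sigma)=0$. For large $n$ we have $u_1\le\eta^2$ and $g_1\ge\frac12$ along the path. Since $u_1(\cdot,Y)-\frac12\int g_1$ is a martingale until $\sigma$,
\[
0<u_1(s_n,y)\le\eta^2(p+q)-\tfrac14\E[\sigma-s_n].
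\]
Thus $\eta q\le\E[\sigma-s_n]<4\eta^2(p+q)$. This implies $q<p$ and $\E[\sigma-s_n]\le p$.

By \eqref{eq:D}, $D_n(\sigma,Y_\sigma)$ is at least some $\kappa>0$ on the first event and at least $-o(1)$ on the second. On the remaining event it is nonnegative. By \eqref{eq:zeroth} and \eqref{eq:fg}, $g_2(s,y+\gamma\lambda)-g_1(s,y)=o(\gamma)$. The supermartingale property for agent 2 and the martingale property for agent 1 now give
\[
D_n(s_n,y)\ge\E[D_n(\sigma,Y_\sigma)]-o(1)\,\E[\sigma-s_n]\ge p\,(\kappa-o(1)),
\]
where $o(1)$ is uniform in $y$. So for large $n$, $u_2(s_n,y+\gamma\lambda)>0$ for all such $y$. This means that $\hat b_2^+(s_n)\ge\hat b_1^+(s_n)+\gamma\lambda$.

Exchanging the agents replaces $(\alpha,\beta)$ by $(-\alpha,-\beta)$ and gives the matching upper bound. Reflecting $y$ replaces $\beta$ by $-\beta$ and gives the result for $\hat b^-$.
\end{proof}

\subsubsection{The effect on the data}

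Call $\phi$ a \emph{test function} if it is smooth and caloric on $\R^2$ and vanishes unless $0<s<1$.\footnote{Stopping a caloric function to obtain an equation for a first-passage law is a classical device; see Shepp (1967). Compact support in time lets us apply it without knowing the distribution of the signal at $t_n$.} Set $\phi_i(s,y)=\phi(s,y-\eps\delta_is)$ for repeated data, and $\phi_i=\phi/g_i$ for pooled data. In either case, $\phi_i$ evaluated along agent $i$'s rescaled signal is a local martingale under the law that generates the data. On $\{\tau>t_n\}$ it is bounded until the agent stops, and it is zero at $s=0$ and at $s=1$.

Let $Q_i^+$ and $Q_i^-$ be the distributions of $(\tau-t_n)/\eps^2$ on the events that $l$ and $r$ are chosen, conditional on $\tau>t_n$. Optional stopping and Lemma \ref{lem:value}(2) give the exact identities
\[
\sum_\pm\int\phi_i\big(s,\hat b_i^\pm(s)\big)\,Q_i^\pm(ds)=0,\qquad i=1,2 .
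\]
By \eqref{eq:close} and \eqref{eq:gamma}, $Q_1^\pm$ and $Q_2^\pm$ differ by $O(e^{-t_n^2})=o(\gamma)$ in total variation. By Theorem \ref{thm:tail}(2), $Q_1^+$ and $Q_1^-$ converge weakly to the same multiple of $e^{-\pi^2s/8}ds$. Subtract the two identities, divide by $\gamma$, and use \eqref{eq:zeroth}, \eqref{eq:unit}, \eqref{eq:fg}, and Lemma \ref{lem:boundaries}. We obtain
\begin{equation}\label{eq:linear}
\sum_\pm\int\phi_y(s,\pm1)\Big[\pm\alpha+\frac\beta3+(\beta-\beta')s\Big]e^{-\pi^2s/8}\,ds=0
\end{equation}
for every test function $\phi$.

Write $\bar\phi(y)=\int\phi(s,y)e^{-\pi^2s/8}ds$. Integration by parts gives $\bar\phi''=-\frac{\pi^2}4\bar\phi$, so
\[
\bar\phi(y)=A_1\cos(\pi y/2)+A_2\sin(\pi y/2)
\]
for constants $A_1,A_2$. In particular, $\bar\phi(1)+\bar\phi(-1)=0$ for every test function. Both $\phi_y$ and $s\phi_y-y\phi$ are test functions. Applying the last identity to them removes the term $\beta/3$ from \eqref{eq:linear} and replaces $s\phi_y$ by $y\phi$. So \eqref{eq:linear} becomes
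\[
0=\alpha\big(\bar\phi'(1)-\bar\phi'(-1)\big)+(\beta-\beta')\big(\bar\phi(1)-\bar\phi(-1)\big)=-\pi A_1\alpha+2A_2(\beta-\beta').
\]
For $\phi=\phi^-$ from \eqref{eq:tych} we have $A_1>0$ and $A_2=0$. For $\phi=\phi^-_y$ we then have $A_1=0$ and $A_2\ne0$. Hence $\alpha=0$ and $\beta=\beta'$.

If $\delta_1=\delta_2$, then $\beta'=0$. Otherwise the priors are regular and $\gamma\ge\eps|\delta_2-\delta_1|$, so $\beta=0$ because $\zeta_i'\to0$. Either way $(\alpha,\beta,\beta')=0$, which contradicts \eqref{eq:unit}. The hypothesis of Lemma \ref{lem:fast} must therefore hold, and Proposition \ref{prop:core} is proved. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Since $P_1=P_2$, Proposition \ref{prop:core} applies with $K=1$. It remains to show that $a=0$. If not, relabel the agents so that $a>0$. Then $m_2(t,z)=m_1(t,z+a)$ and $b_2^\pm=b_1^\pm-a$.

We can couple the signals so that $Z^2\ge Z^1$. For repeated data take $Z^2=Z^1$. For pooled data construct both with the same $\tilde B$. Then $Z^2-Z^1$ starts at zero and has derivative $m_1(t,Z^2+a)-m_1(t,Z^1)$, which is positive as long as $Z^2-Z^1>-a$.

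Under this coupling, if agent 1 chooses $l$, then agent 2 chooses $l$ no later. If agent 2 chooses $r$, then agent 1 chooses $r$ no later. Since $P_1=P_2$, the agents must almost surely make the same choice at the same time. But by Theorem \ref{thm:tail}(1), $b_2^+(t)<b_1^-(t)$ for large $t$. So whenever agent 1 is still sampling at such a date, agent 2 has already stopped. This has positive probability by Lemma \ref{lem:value}(3), a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:mix}}

By symmetry, the distribution of decision times determines the choice process. So suppose that $\sum_j\omega_jP_j=\sum_j\omega_j'P_j'$, where the weights are positive and each sum is ordered by increasing cost. By Theorem \ref{thm:tail}(3), the lowest costs on the two sides are equal, and all other types together put mass at most $e^{-\kappa t^3}S_1(t)$ on times after $t$, for large $t$. Hence $P_1$ and $P_1'$ satisfy \eqref{eq:close} with $K=\omega_1'/\omega_1$.

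By Proposition \ref{prop:core}, one of the two priors is proportional to $e^{a\theta}$ times the other. Both are symmetric, so $a=0$. Thus $P_1=P_1'$, and then \eqref{eq:close} forces $K=1$. Subtract this type from both sides and repeat. \qed

\section{Proof of Theorem \ref{thm:no}}

Suppose that $b^\pm=\pm b$. By Lemma \ref{lem:value}, $b>0$. We first show that, as distributions,
\begin{equation}\label{eq:obstacle}
\mathcal L(hV)=2ch\,\mathbf 1_{\mathcal C}.
\end{equation}
The supermartingale property gives $\mathcal L(hV)\le2ch$, with equality on $\mathcal C$. Near the upper boundary, $hV-h_z$ is continuous and nonnegative, and $\mathcal L(hV-h_z)\ge0$ where it is positive. Hence $\mathcal L(hV-h_z-\eta)^+\ge0$ there for each $\eta>0$, and letting $\eta\to0$ gives $\mathcal L(hV)\ge0$. The same holds near the lower boundary. So $\mathcal L(hV)$ is a locally bounded function. It vanishes where $|z|>b(t)$, and the boundaries have measure zero. This proves \eqref{eq:obstacle}.

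The function $U=hV-\sign(z)h_z$ vanishes outside $\mathcal C$. Writing $\Delta_0$ for the unit mass at $z=0$,
\[
\mathcal LU=2ch\,\mathbf 1_{\mathcal C}-h_{zz}(t,0)\,\Delta_0-h_z(t,0)\,\Delta_0' .
\]
For $a>0$, integrate this against $\phi^+(t-a,z)$, which is even in $z$ and is annihilated by the adjoint of $\mathcal L$. We get
\begin{equation}\label{eq:balance}
\int h_{zz}(t,0)\,\chi(t-a)\,dt=2c\iint_{|z|<b(t)}h(t,z)\,\phi^+(t-a,z)\,dz\,dt .
\end{equation}
Let $\nu$ be the law of $\theta^2/2$ under $\mu$. Then $h_{zz}(t,0)=\int2\lambda e^{-\lambda t}\nu(d\lambda)$, so the left side of \eqref{eq:balance} is at least $e^{-Ca}$ for large $a$. If $b$ tends to zero faster than every exponential, so does the right side. This rules out the second case.

Now let $b$ be the Laplace transform of $\rho$. Only the even part of $h$ contributes to
\[
\int_{-b(t)}^{b(t)}z^{2j}h(t,z)\,dz=\sum_{k\ge0}\frac{2\,b(t)^{2j+2k+1}}{(2k)!\,(2j+2k+1)}\int(2\lambda)^ke^{-\lambda t}\nu(d\lambda).
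\]
This is the Laplace transform of a positive measure $\nu_j$. The term $k=0$ shows that $\nu_2\ge\frac25\rho^{*5}*\nu$, where $*$ denotes convolution.

Let $\hat\chi(\lambda)=\int\chi(t)e^{-\lambda t}dt>0$, so that $\int\chi^{(j)}(t-a)e^{-\lambda t}dt=\lambda^je^{-\lambda a}\hat\chi(\lambda)$. Substitute the series \eqref{eq:tych} into \eqref{eq:balance}. Both sides become Laplace transforms in $a$ of positive measures. By uniqueness, after canceling $\hat\chi$,
\[
2\lambda\,\nu=2c\sum_{j\ge0}\frac{(2\lambda)^j}{(2j)!}\,\nu_j .
\]
Keeping only $j=2$ gives $\nu\ge\frac{c\lambda}{15}\,\rho^{*5}*\nu$ on $(0,\infty)$. Since $b$ is not constant, there are $x,q>0$ with $\rho^{*5}[x,\infty)\ge q$. For every integer $n\ge0$, therefore,
\[
\nu[(n+1)x,\infty)\ge\frac{cqx}{15}\,(n+1)\,\nu[nx,\infty).
\]
So $\nu[nx,\infty)\ge(cqx/15)^n\,n!\to\infty$, which is impossible for a probability measure. \qed

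\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abbring, J. H. (2012): ``Mixed Hitting-Time Models,'' \emph{Econometrica}, 80, 783--819.

Al\'os-Ferrer, C., E. Fehr, and N. Netzer (2021): ``Time Will Tell: Recovering Preferences When Choices Are Noisy,'' \emph{Journal of Political Economy}, 129, 1828--1877.

Arrow, K. J., D. Blackwell, and M. A. Girshick (1949): ``Bayes and Minimax Solutions of Sequential Decision Problems,'' \emph{Econometrica}, 17, 213--244.

Bather, J. A. (1962): ``Bayes Procedures for Deciding the Sign of a Normal Mean,'' \emph{Proceedings of the Cambridge Philosophical Society}, 58, 599--620.

Benkert, J.-M., S. Liu, and N. Netzer (2026): ``Time is Knowledge: Response Times in Binary Response Models,'' arXiv:2408.14872.

Caffarelli, L. A. (1998): ``The Obstacle Problem Revisited,'' \emph{Journal of Fourier Analysis and Applications}, 4, 383--402.

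Chernoff, H. (1961): ``Sequential Tests for the Mean of a Normal Distribution,'' \emph{Proceedings of the Fourth Berkeley Symposium}, 1, 79--91.

Echenique, F., A. Fallah, B. Huang, and M. I. Jordan (2026): ``Response Time Enhances Alignment with Heterogeneous Preferences,'' arXiv:2605.06987.

Ekstr\"om, E., I. Karatzas, and J. Vaicenavicius (2022): ``Bayesian Sequential Least-Squares Estimation for the Drift of a Wiener Process,'' \emph{Stochastic Processes and their Applications}, 145, 335--352.

Ekstr\"om, E., and J. Vaicenavicius (2015): ``Bayesian Sequential Testing of the Drift of a Brownian Motion,'' \emph{ESAIM: Probability and Statistics}, 19, 626--648.

Ekstr\"om, E., and J. Vaicenavicius (2016): ``Optimal Liquidation of an Asset under Drift Uncertainty,'' \emph{SIAM Journal on Financial Mathematics}, 7, 357--381.

Fudenberg, D., W. Newey, P. Strack, and T. Strzalecki (2020): ``Testing the Drift-Diffusion Model,'' \emph{Proceedings of the National Academy of Sciences}, 117, 33141--33148.

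Fudenberg, D., P. Strack, and T. Strzalecki (2015): ``Stochastic Choice and Optimal Sequential Sampling,'' arXiv:1505.03342.

Fudenberg, D., P. Strack, and T. Strzalecki (2018): ``Speed, Accuracy, and the Optimal Timing of Choices,'' \emph{American Economic Review}, 108, 3651--3684.

John, F. (1982): \emph{Partial Differential Equations}, 4th ed., Springer.

Kruse, T., and P. Strack (2019): ``An Inverse Optimal Stopping Problem for Diffusion Processes,'' \emph{Mathematics of Operations Research}, 44, 423--439.

Milosavljevic, M., J. Malmaud, A. Huth, C. Koch, and A. Rangel (2010): ``The Drift Diffusion Model Can Account for the Accuracy and Reaction Time of Value-Based Choices under High and Low Time Pressure,'' \emph{Judgment and Decision Making}, 5, 437--449.

Peskir, G., and A. Shiryaev (2006): \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser.

Shepp, L. A. (1967): ``A First Passage Problem for the Wiener Process,'' \emph{Annals of Mathematical Statistics}, 38, 1912--1914.

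Titchmarsh, E. C. (1939): \emph{The Theory of Functions}, 2nd ed., Oxford University Press.

Tychonoff, A. (1935): ``Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur,'' \emph{Matematicheskii Sbornik}, 42, 199--216.

\endgroup

\end{document}
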